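# Two-stage Gated Relay Queues with Poisson Traffic: Optimal Sleeping Rule and the Price of Gating

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi *et al.* proposed a half-duplex relay that serves packets in gated batches, sleeps when the queue is empty, and wakes at $N$ packets. We ask how much delay this design loses against other schedules with the same mode-switching power. We assume Poisson arrivals, independent transmission times of finite variance, load below one, and instantaneous switches. Schedules are nonpreemptive and do not know transmission times in advance. We prove that: 1) among gated schedules, the optimal power–delay tradeoff is attained by time-sharing at most two rules of the form "sleep below $M$, wake at $N$"; 2) as the switching power budget $s$ tends to zero, sleeping only on an empty queue multiplies the mean waiting time by a factor of order $\ln(1/s)$; and 3) the gate itself costs at most a factor of $3$ in mean waiting time, for every load and budget. The constant $3$ is sharp, and is approached for small budgets as the first-hop load tends to one.

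## I. Introduction

### A. Background

In the network of Qi *et al.* [1], users reach an access point (AP) through one relay. The relay works in *sub-cycles*. It closes a gate behind all waiting packets, receives them in the first service stage (FSS), and forwards them in the second service stage (SSS). If no packet waits at the end of an SSS, it sleeps in the listening mode until $N$ packets have arrived. The threshold $N$ is tuned to minimize power under a mean waiting time constraint.

Two choices are fixed before this tuning begins: the relay sleeps only on an empty queue, and service is gated. We ask what each choice costs.

The question arises from a feature of the power model of [1]. The relay pays for switching once per sleep, but the AP pays once per sub-cycle. After a wake-up the batch sizes are roughly $N,\rho N,\rho^2N,\dots$, where $\rho$ is the load. Emptying the queue therefore wakes the AP many times for very few packets.

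### B. Related Works

For the M/G/1 queue with a removable server, it is optimal to switch off when the system empties [2]. Related two-parameter and bicriterion results are in [3], [4]. These models have no cost per batch. Deb and Serfozo [5] proved threshold optimality for batch service whose duration does not depend on the batch size. For size-dependent durations, Xu *et al.* [6] compute near-optimal policies numerically. Inoue [7] and Takine [8] analyze fixed batch and gated disciplines, the latter through branching processes.

The closest control literature concerns tandem queues attended by one moving server. Iravani *et al.* [9] and Duenyas *et al.* [10] give partial descriptions of optimal policies and test heuristics numerically, and [10] also analyzes a gated policy exactly. Dvir *et al.* [11] analyze policies with fixed or limited batch sizes. I know of no earlier determination of the optimal gated schedule with both switching costs, and of no sharp guarantee for gating against unrestricted schedules.

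Several tools are borrowed. Proposition 2 is a conservation law of the kind developed in [12], [13]. Proposition 3 adapts the inventory arguments of Scarf [14] and Iglehart [15] to a branching transition. The example showing that $3$ is sharp modifies the Exact-$N$ policy of [11].

### C. Contributions

Under the assumptions of Section II, the contributions are as follows.

- **Optimal gated schedule.** Two-threshold rules are optimal among all gated schedules, including those with timers, memory or randomization. Under a delay constraint, time-sharing between two such rules suffices.
- **Cost of sleeping only when empty.** For small switching budgets $s$, the best gated waiting time has order $1/s$, while that of the rule in [1] has order $\ln(1/s)/s$. Both leading constants are found.
- **Cost of the gate.** Every schedule with finite mean waiting time can be replaced by a gated one that wakes neither node more often and has less than three times the mean waiting time. No smaller constant works for all loads.

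Section II gives the model and Section III the waiting time formula. Section IV solves the gated problem, and Section V compares it with the unrestricted one. Sections VI and VII contain an illustration and conclusions. All proofs are in the Appendix.

**Table I: Notations**

| Notation | Description |
|---|---|
| $\rho_i=\lambda\mathbb E T_i$, $\ \rho=\rho_1+\rho_2$ | load of hop $i$, total load |
| $\Lambda=\lambda^2\,\mathbb E(T_1+T_2)^2/[2(1-\rho)]$ | Pollaczek–Khinchine mean queue length |
| $a=1+\rho_1/(1+\rho)$ | gating coefficient |
| $q(n)=n(n-1)/2$ | the sum $0+1+\dots+(n-1)$ |
| $W$, $\ L=\lambda W$ | mean waiting time, mean backlog |
| $r_0$, $r_1$, $S$ | relay and AP wake-up rates, switching power |

## II. System Model

### A. The Two Service Stages

Packets arrive in a Poisson stream of rate $\lambda$. Each needs a time $T_1>0$ on the first hop and $T_2>0$ on the second. These times are mutually independent, independent of the arrivals, identically distributed on each hop, and of finite variance. We assume $\rho<1$. The Rayleigh model of [1] is covered once the channel gain is bounded away from zero, as is done there for computation. Without that truncation, $\mathbb E T_i=\infty$.

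At each time the relay is listening, receiving one packet, or forwarding one packet. Transmissions are nonpreemptive and first come first served on each hop. Buffers are unlimited and mode changes take no time.

A *schedule* starts from the empty system and chooses the modes from the observed past, possibly at random. It does not know the duration of a transmission before starting it.

A schedule is *gated* if it works in sub-cycles, each of which takes all $n\ge1$ packets present, receives them, and forwards them without a pause. Between sub-cycles it may listen for any length of time.

For integers $1\le M\le N$, the **$(M,N)$ rule** is the following gated schedule. If at least $M$ packets wait at the end of an SSS, start the next sub-cycle at once. Otherwise listen until $N$ packets wait. The policy of [1] is the $(1,N)$ rule.

### B. Waiting Time and Power Consumption

Let $x(t)$ count the packets present that have not finished the first hop. Let $y(t)$ count those that have finished it but have not begun the second. Put $Z=x+y$ and

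$$L=\limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^tZ(u)\,du,\qquad W=L/\lambda .$$

By Little's law, $W$ is the waiting time used in [1], measured from arrival to the start of the second hop. Only schedules with $L<\infty$ are considered.

Let $r_0$ and $r_1$ be the upper long-run expected rates of listening periods and of forwarding periods. A period is a maximal interval spent in the given mode. The switching power is

$$S=K_0r_0+K_1r_1,\qquad K_0\ge0,\quad K_1>0 .$$

In [1], $K_0=K_1=2E_{sw}$, where $E_{sw}$ is the energy of one transition. The fractions of time in the three modes do not depend on the schedule. Up to an additive constant, the total power in [1] is therefore $P_{0,u}L+S$, where $P_{0,u}$ is the power drawn by a waiting user. The design problem is

$$\mathbf{P1}:\qquad \min\ P_{0,u}L+S\quad\text{subject to}\quad W\le D_0 .$$

### C. The Regeneration Cycle Model

A schedule is *regenerative* if it repeats i.i.d. cycles of finite mean length, each ending with a second-hop completion that leaves the system empty. The $(M,N)$ rules are regenerative (Appendix B).

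*Time-sharing* means choosing at random among finitely many regenerative schedules at the start of each cycle. It realizes any convex combination of their triples $(L,r_0,r_1)$.

**Proposition 1.** *For every schedule and every $\delta>0$, some regenerative schedule has a triple componentwise at most $(L+\delta,r_0+\delta,r_1+\delta)$. It can be taken gated if the original schedule is gated.*

*Proof.* See Appendix A.

## III. Regeneration Cycle Measures Analysis

For a regenerative schedule, let $x_0$ and $y_0$ be the averages of $x$ and $y$ over listening time. Let $Y$ be the average, over packets, of $y$ at the start of the first hop.

**Proposition 2.** *Every regenerative schedule satisfies*

$$L=\rho_1+\Lambda+x_0+(1-\rho_1)y_0+\rho_1Y. \tag{1}$$

*If it is gated, then*

$$L=\rho_1+a(\Lambda+x_0). \tag{2}$$

*Proof.* See Appendix B.

Thus a gated schedule affects the delay only through the backlog it holds while asleep. For the policy of [1], $x_0=(N-1)/2$, and so

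$$W=\mathbb E T_1+\frac a\lambda\Big(\Lambda+\frac{N-1}2\Big).$$

The queue length transforms of [1] are not used here. They treat the arrivals in the FSS and in the SSS as independent, although both depend on the same random batch size.

## IV. Power Minimization over Gated Schedules

### A. Optimality of Two Thresholds

**Proposition 3.**

1. *For every $\mu>0$, some $(M,N)$ rule minimizes $L+\mu S$ over all gated schedules.*
2. *For every gated schedule, some time-sharing of at most two $(M,N)$ rules has no larger $W$ and no larger $S$. If $\mathbf{P1}$ is feasible over gated schedules, such a time-sharing solves it over that class.*

*Proof.* See Appendix C.

The proof treats the backlog as an inventory. Sleeping replenishes it at a fixed cost, and each sub-cycle shrinks it by one generation of a branching process. The key step is that branching preserves Scarf's $K$-convexity.

### B. The Cost of Sleeping Only When Empty

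Let $D_A(s)$ be the infimum of $W$ over all schedules with $S\le s$. Define $D_G(s)$ in the same way over gated schedules, and $D_1(s)$ over time-sharings of $(1,N)$ rules. Clearly $D_A\le D_G\le D_1$.

**Proposition 4.** *Fix the traffic and $K_0,K_1$. As $s\to0$,*

$$D_G(s)\sim\frac{C_G}{s},\qquad C_G=\frac{a(1-\rho)}2\,\min_{k=1,2,\dots}(K_0+kK_1)\frac{1+\rho^k}{1-\rho^k}, \tag{3}$$

$$D_1(s)\sim\frac{C_1\ln(1/s)}{s},\qquad C_1=\frac{a(1-\rho)K_1}{2\ln(1/\rho)}. \tag{4}$$

*If $k$ attains the minimum, the rules with $M=\lceil N\rho^{k-1/2}\rceil$ achieve (3).*

*Proof.* See Appendix D.

Hence $D_1(s)/D_G(s)\to\infty$ at every load. An asymptotically optimal relay runs about $k$ sub-cycles and then sleeps with a fraction $\rho^k$ of its wake-up backlog still waiting.

## V. Performance Bounds for Arbitrary Schedules

A schedule without a gate may cap its batches, admit late packets, forward part of its buffer, or sleep with packets stored. To bound the gain, define

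$$\psi(t)=\max_{k=0,1,\dots}\Big\{k-\frac{k(k+1)}2\,t\Big\},\qquad t>0 .$$

This function is nonincreasing and vanishes for $t\ge1$. It equals $(k-1)/2$ at $t=1/k$ and is linear between consecutive such points.

**Proposition 5.** *For any schedule, $\alpha=r_0/[\lambda(1-\rho)]$ and $\beta=r_1/\lambda$ are positive, and*

$$L\ge\rho_1+\Lambda+\psi(\alpha)+\rho_1\psi(\beta), \tag{5}$$

$$L\ge(1+\rho_2)\,\psi(\beta). \tag{6}$$

*Proof.* See Appendix E.

These two bounds lead to the main result.

**Proposition 6.**

1. *For every schedule there is a regenerative gated schedule with $r_0'\le r_0$, $r_1'\le r_1$ and $W'<3W$. In particular,*
$$D_A(s)\le D_G(s)\le3D_A(s)\qquad\text{for all }s>0 .$$
2. *Fix $K_0\ge0$, $K_1>0$ and $\varepsilon>0$. If $\rho_1$ is close enough to $1$, with $\rho<1$, then $D_G(s)>(3-\varepsilon)D_A(s)$ for all sufficiently small $s$.*

*Proof.* See Appendix F.

Suppose that some schedule meets a delay target $D_0$. By Propositions 3 and 6, a time-sharing of two $(M,N)$ rules meets $3D_0$ with no more switching power.

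## VI. Numerical Results and Discussions

Table II evaluates (3) and (4) in the symmetric setting of [1], where $\rho_1=\rho_2$ and $K_0=K_1=K$.

**Table II: Small-budget constants**

| $\rho$ | best $k$ | $C_G/K$ | $C_1/K$ |
|---|---|---|---|
| 0.2 | 1 | 1.300 | 0.269 |
| 0.5 | 2 | 1.458 | 0.421 |
| 0.8 | 5 | 1.448 | 0.548 |

When $K_0=K_1$, a single sub-cycle per wake-up attains (3) exactly when $\rho\le2-\sqrt3$. Indeed, this is the condition for $k=1$ to be at least as good as $k=2$. In that range the minimand is at most $2\sqrt3K$ at $k=1$, while it exceeds $4K$ for $k\ge3$.

The loss in Proposition 4 grows only logarithmically, so it may be modest at moderate thresholds. The factor $3$ is approached with very unequal hops, and the best constant for equal hops is not determined here.

## VII. Conclusions

The two design choices in [1] have different costs. Sleeping only on an empty queue loses an unbounded factor in delay as the switching budget shrinks, and a second threshold removes that loss. Gating loses at most a factor of $3$, which is sharp. Schedules that exploit advance channel knowledge, and switches that take time, lie outside these results.

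## VIII. Appendix

Throughout, $\xi$ is the number of arrivals during one packet's two transmissions, so $\mathbb E\xi=\rho$ and $\mathbb E q(\xi)=(1-\rho)\Lambda$. Let $A_n$ be the $n$th partial sum of independent copies of $\xi$. A sub-cycle with $n$ packets leaves a backlog distributed as $A_n$, and

$$\mathbb E A_n=\rho n,\qquad \mathbb E q(A_n)=\rho^2q(n)+(1-\rho)\Lambda n. \tag{7}$$

We use Wald's identity and the fact that Poisson arrivals see time averages (PASTA).

### A. Proof of Proposition 1

Take $t$ large and let $Z^*=\max_{[0,t]}Z$. The values of $Z$ seen by arrivals in $[0,t]$ sum to at least $q(Z^*)$. PASTA and $L<\infty$ therefore give $\mathbb E(Z^*)^2=O(t)$.

Summing over powers of two, $\sum_RR^2\Pr\{Z^*\ge R\}\le\frac43\mathbb E(Z^*)^2$. Hence some power of two $R\in[t^{2/3},t^{3/4}]$ satisfies $R^2\Pr\{Z^*\ge R\}=O(t/\ln t)$. Also, some $t'\in[t-t^{7/8},t]$ satisfies $\mathbb EZ(t')=O(t^{1/8})$.

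Let $\sigma$ be the earlier of $t'$ and the first time that $Z=R$. Then $\mathbb E\sigma=t-o(t)$, and

$$\mathbb EZ(\sigma)^2\le R\,\mathbb EZ(t')+R^2\Pr\{Z^*\ge R\}=o(t).$$

Follow the given schedule until $\sigma$. If the system is then empty, wait for one arrival. Finish the current transmission, or the current sub-cycle in the gated case. Empty the relay buffer, run sub-cycles without listening until the system is empty, and restart.

The transmission in progress at $\sigma$ is no longer than the longest transmission of a packet arriving in $[0,t]$. Since the variances are finite, that maximum has second moment $o(t)$. Transmissions not yet begun are independent of the past. So the work $V$ at the start of the clearing phase has $\mathbb EV^2=o(t)$.

The clearing phase is an M/G/1 busy period with initial work $V$. Its length and its number of arrivals have second moments $O(1+\mathbb EV^2)$. By the Cauchy–Schwarz inequality it adds $o(t)$ to the expected integral of $Z$. It also adds $o(t)$ to the expected numbers of periods. The amounts accrued before $\sigma$ are at most those of the original schedule on $[0,t]$. Dividing by the mean cycle length, which is at least $t-o(t)$, proves the claim. ∎

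### B. Proof of Proposition 2

The time fractions of listening, receiving and forwarding are $1-\rho$, $\rho_1$ and $\rho_2$. Let $x_1$ be the packet average of $x-1$ at the start of the first hop. Let $x_2$ be the packet average of $x$ at the start of the second. Write $\bar x,\bar y$ for time averages, so $L=\bar x+\bar y$. Splitting time by mode gives

$$\bar x=(1-\rho)x_0+\rho_1(x_1+1)+\rho_2x_2+\tfrac{\lambda^2}2(\mathbb ET_1^2+\mathbb ET_2^2). \tag{8}$$

Each of $x,y,Z$ moves by unit steps and starts and ends a cycle at zero. For each of them, the values just before upward steps thus have the same sum as the values just after downward steps.

Applied to $y$, this shows that $Y$ is also the packet average of $y$ just after the start of the second hop. Applied to $x$ and $Z$, together with PASTA, it gives the last two of the relations

$$\bar y=(1-\rho)y_0+\rho Y,\qquad \bar x=x_1+\rho_1,\qquad L=x_2+Y. \tag{9}$$

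Eliminate $x_1,x_2,\bar x,\bar y$ from (8) and (9), using $\frac{\lambda^2}2(\mathbb ET_1^2+\mathbb ET_2^2)+\rho_1\rho_2=(1-\rho)\Lambda$. The result is (1) multiplied by $1-\rho$.

For a gated schedule $y_0=0$, and a batch of size $n$ contributes $q(n)$ to the sum defining $Y$. At the start of its $j$th forwarding, $x$ has conditional mean $\rho_1n+\rho_2(j-1)$. These means sum to $\rho_1n+(\rho+\rho_1)q(n)$. Hence $L=x_2+Y$ becomes

$$L=\rho_1+(1+\rho+\rho_1)Y. \tag{10}$$

Comparing with (1) gives $(1+\rho)Y=\Lambda+x_0$, which proves (2).

It remains to check that the gated rules used in this paper are regenerative with $L<\infty$. In each of them the backlog $X$ at decision epochs is a Markov chain, and the next batch is at most $X+d$ for a constant $d$. The next backlog has conditional second moment at most $\rho^2(X+d)^2+(X+d)\operatorname{Var}\xi$, and it is zero with positive probability. By the Foster–Lyapunov criterion, state $0$ is positive recurrent and the stationary second moment is finite. So $Y<\infty$. The derivation of (10) used only sums of nonnegative terms, and therefore $L<\infty$. ∎

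### C. Proof of Proposition 3

**Step 1: an inventory problem.** By Proposition 1 it suffices to compare with regenerative gated schedules. Let a cycle contain $J_0$ listening periods and $J_1$ sub-cycles. Let $n_j$ be the batch sizes and $X_j$ the backlogs they leave, so that $X_0=X_{J_1}=0$. The number of arrivals during listening is $I=\sum_j(n_j-X_{j-1})$.

Put $\kappa_i=\mu\lambda(1-\rho)K_i/a$. By (2) and PASTA, $L+\mu S=\rho_1+a\Lambda+ag$, where

$$g=\frac{\mathbb E\big\{\sum_j[q(n_j)-q(X_{j-1})]+\kappa_0J_0+\kappa_1J_1\big\}}{\mathbb EI}.$$

Fix a regenerative gated schedule $\pi$ with value $g$, and define the convex quadratic

$$c(n)=\kappa_1+(1-\rho^2)q(n)-(1-\rho)(\Lambda+g)n .$$

Since $X_0=X_{J_1}$, we may replace $X_{j-1}$ by $X_j$ in the sums above. By (7), any regenerative gated schedule with value $g'$ then satisfies

$$\mathbb E\sum_j\big[c(n_j)+\kappa_0\mathbf 1\{n_j>X_{j-1}\}\big]\le(g'-g)\,\mathbb EI. \tag{11}$$

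Equality holds for $(M,N)$ rules, because each of their listening periods contains an arrival.

Consider the discrete-time problem with state $X\ge0$, action $n\ge X$, cost $c(n)+\kappa_0\mathbf 1\{n>X\}$, and next state $A_n$. It starts at $0$, and we allow $n=0$. By (11), $\pi$ has average cost per step at most $0$. We seek an $(M,N)$ rule with the same property.

**Step 2: branching preserves $\kappa_0$-convexity.** A function $F$ on $\{0,1,\dots\}$ is *$\kappa_0$-convex* if, for $i\le j\le k$ with $i<k$ and $\theta=(j-i)/(k-i)$,

$$F(j)\le(1-\theta)F(i)+\theta\,[F(k)+\kappa_0].$$

Let $F$ be such a function, of at most quadratic growth. Put $\Theta=(A_j-A_i)/(A_k-A_i)$, with $\Theta=\theta$ if $A_k=A_i$. Pathwise,

$$F(A_j)\le(1-\Theta)F(A_i)+\Theta\,[F(A_k)+\kappa_0].$$

The increments of $A$ are exchangeable, so $\mathbb E\{\Theta\mid A_i,A_k\}=\theta$. Taking expectations shows that $n\mapsto\mathbb EF(A_n)$ is $\kappa_0$-convex.

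**Step 3: the discounted problem.** We use Scarf's lemma [14] in its integer form. Let $G$ be $\kappa_0$-convex and tend to infinity. Let $N$ be its least minimizer, and let $M$ be the least $i\ge0$ with $G(i)\le G(N)+\kappa_0$. Then

$$(\mathcal KG)(i):=\min\Big\{G(i),\ \kappa_0+\min_{n>i}G(n)\Big\}$$

equals $G(N)+\kappa_0$ for $i<M$, equals $G(i)$ for $i\ge M$, and is $\kappa_0$-convex.

Let $\tilde c=c-\min c$ and take a discount factor $\gamma\in(0,1)$. Starting from $F_0=0$, set

$$G_{m+1}(n)=\tilde c(n)+\gamma\,\mathbb EF_m(A_n),\qquad F_{m+1}=\mathcal KG_{m+1}.$$

These functions are $\kappa_0$-convex by Step 2 and the lemma. They increase with $m$. They are bounded by the discounted cost of always choosing $n=X$, which has quadratic growth.

Since $G_m\ge\tilde c\to\infty$, each minimum is over a finite set that does not depend on $m$. The limits $F,G$ are therefore $\kappa_0$-convex and satisfy $G(n)=\tilde c(n)+\gamma\mathbb EF(A_n)$ and $F=\mathcal KG$.

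Every policy costs at least $F$, since $F_m$ is the optimal $m$-step cost. The policy $(M,N)$ given by the lemma costs at most $F$, as one sees by iterating these equations and using $F\ge0$. So this policy is optimal.

Moreover, $F\ge G(N)$ everywhere, $F(0)\le G(0)$, and $A_0=0$. Hence

$$\tilde c(N)\le(1-\gamma)G(N)\le(1-\gamma)G(0)\le\tilde c(0).$$

Thus $N$ is bounded uniformly in $\gamma$.

**Step 4: average cost.** One pair $(M,N)$ is optimal along a sequence $\gamma\uparrow1$. For a regenerative policy, $(1-\gamma)$ times the discounted cost converges to the average cost. Returning from $\tilde c$ to $c$, this pair therefore has average cost at most that of $\pi$, hence at most $0$.

If $M=0$, the chain stays at $0$ and pays $c(0)=\kappa_1>0$ per step. So $M\ge1$, and equality in (11) gives $g'\le g$.

Every $(M,N)$ rule has $x_0\ge(N-1)/2$. By (2), only finitely many rules have $L$ below any given level. The minimum over rules is thus attained, which proves part 1.

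**Step 5: constraints.** For $\mu\ge0$, let $m(\mu)$ be the minimum of $L+\mu S$ over $(M,N)$ rules. It is concave and piecewise linear, with finitely many pieces on bounded intervals. It tends to infinity because every rule has $S>0$. Its slopes tend to $0$, because the $(N,N)$ rule has $S\le\lambda(K_0+K_1)/N$.

Any gated schedule has $L+\mu S\ge m(\mu)$ for all $\mu\ge0$, and so $S>0$. If $S\ge m'(0+)$, the rule of the first piece dominates the schedule. Otherwise $S$ lies between the one-sided slopes of $m$ at some $\mu>0$. Time-sharing the rules of the adjacent pieces then gives $S'=S$ and $L'=m(\mu)-\mu S\le L$.

Only finitely many of these time-sharing segments meet $\{L\le\lambda D_0\}$. Hence the minimum in $\mathbf{P1}$ is attained. ∎

### D. Proof of Proposition 4

Let $B_j$ be a branching process with offspring law $\xi$ and $B_0=N$. Let $\tau=\min\{j\ge1:B_j<M\}$. Wake-ups of the $(M,N)$ rule are renewal epochs, so

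$$x_0=\frac{q(N)-\mathbb Eq(B_\tau)}{N-\mathbb EB_\tau},\qquad S=\lambda(1-\rho)\frac{K_0+K_1\mathbb E\tau}{N-\mathbb EB_\tau}. \tag{12}$$

We have $\mathbb EB_j=N\rho^j$ and $\operatorname{Var}B_j\le bN\rho^j$, where $b=\operatorname{Var}\xi/[\rho(1-\rho)]$. Therefore

$$\mathbb E(B_\tau/N-\rho^\tau)^2\le N^{-2}\sum_j\operatorname{Var}B_j=O(1/N).$$

Also $B_\tau/N\le1$ and $\rho^\tau\le\rho<1$. So (2) and (12) give, as $N\to\infty$ and uniformly in $M$,

$$WS=(1+o(1))\,\frac{a(1-\rho)}2\cdot\frac{\mathbb E(1-\rho^{2\tau})\ \mathbb E(K_0+K_1\tau)}{[\mathbb E(1-\rho^\tau)]^2}. \tag{13}$$

Let $f(k)$ be the minimand in (3). Then $(1-\rho^{2\tau})(K_0+K_1\tau)=(1-\rho^\tau)^2f(\tau)$. By the Cauchy–Schwarz inequality, the last fraction in (13) is at least $\min f$.

Thus for each small $\varepsilon>0$ there is a constant $b_\varepsilon$ such that all rules satisfy $W\ge(C_G-\varepsilon)/S-b_\varepsilon$. Convexity extends this to time-sharings, and Proposition 3 extends it to all gated schedules.

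Conversely, take $M=\lceil N\rho^{k-1/2}\rceil$ with $k$ optimal. Then $\tau\to k$ in probability. Markov's inequality gives $\Pr\{\tau>j\}\le\rho^{j-k+1/2}$, so $\mathbb E\tau\to k$. Hence $WS\to C_G$, and $NS$ tends to a positive constant. This proves (3).

For $M=1$, the inequalities of Markov and Chebyshev give

$$\Pr\{\tau>j\}\le N\rho^j,\qquad\Pr\{\tau\le j\}\le b/(N\rho^j).$$

So $\mathbb E\tau\sim\ln N/\ln(1/\rho)$. By (2) and (12),

$$W\sim\frac{aN}{2\lambda},\qquad S\sim\frac{\lambda(1-\rho)K_1\ln N}{N\ln(1/\rho)}.$$

Hence $WS\sim C_1\ln(1/S)$, and consecutive values of $S$ have ratio tending to $1$. The function $\max\{\ln(1/s),0\}/s$ is convex and nonincreasing, so the lower bound extends to time-sharings as before. This proves (4). ∎

### E. Proof of Proposition 5

The function $\psi$ is continuous and nonincreasing, and $\psi(0+)=\infty$. By Proposition 1 it is therefore enough to treat regenerative schedules. For integers $n,k\ge0$, the inequality $(n-k)(n-k-1)\ge0$ reads

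$$q(n)\ge kn-k(k+1)/2. \tag{14}$$

In a listening period with $d$ arrivals, the values of $x$ seen by those arrivals sum to at least $q(d)$. On average there are $\alpha$ such periods per arrival during listening. Summing (14) over the periods gives $x_0\ge\psi(\alpha)$.

With each forwarding period associate a *block*, consisting of the packets received since the preceding forwarding period. Blocks may be empty, and on average there are $\beta$ blocks per packet. When the $j$th packet of a block begins its first hop, $y\ge j-1$. Hence (14) gives $Y\ge\psi(\beta)$, and (1) gives (5).

Now consider a block of size $n$, and let $\eta_i$ count the arrivals while its $i$th packet is forwarded. Just after its $j$th packet begins the second hop, first come first served order gives

$$Z\ge n-j+\sum_{i<j}\eta_i .$$

These bounds sum over $j$ to $q(n)+\sum_i(n-i)\eta_i$. The size $n$ is known before any packet of the block is forwarded, even if the block is forwarded over several periods. Each $\eta_i$ has conditional mean $\rho_2$. The sum therefore has the same expectation as $(1+\rho_2)q(n)$.

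By (9), $L$ is the packet average of these values of $Z$. Applying (14) gives (6). ∎

### F. Proof of Proposition 6

**Step 1: a gated construction.** We claim that for all $\alpha,\beta>0$ some regenerative gated schedule has $r_0'\le\lambda(1-\rho)\alpha$, $r_1'\le\lambda\beta$ and

$$x_0'\le\psi(\alpha)+(1+\rho)\psi(\beta)+\rho\min\{\psi(\beta),\tfrac12\}. \tag{15}$$

We may assume $\alpha,\beta\le1$. The right side of (15) is affine on each rectangle of the grid $\{(1/u,1/v):u,v=1,2,\dots\}$. By (2), $x_0'$ averages under time-sharing. So it suffices to treat $\alpha=1/u$ and $\beta=1/v$.

For $v=1$ the $(1,u)$ rule works. For $v\ge2$, put $w=(1-\rho)v$. Then (15) reads

$$x_0'\le\frac{u-1}2+v-\frac{w+1}2=\frac{u-1}2+\rho v+\frac{w-1}2. \tag{16}$$

*Case 1: $w\le1$.* Use the $(v,u+v-1)$ rule. Each batch has at least $v$ packets and each listening period has at least $u$ arrivals, which gives the rate bounds. A listening period starts from a backlog of at most $v-1$, and its last arrival sees $u+v-2$. So $x_0'\le v-1+(u-1)/2$, which implies (16).

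*Case 2: $w>1$ and $u=1$.* Use the $(v,v)$ rule. Then $r_0'\le r_1'\le\lambda/v<\lambda(1-\rho)$. The number $d$ of arrivals in a listening period has mean $\lambda(1-\rho)/r_0'\ge w$. These arrivals see $v-d,\dots,v-1$, so

$$x_0'=v-\frac{\mathbb Ed^2+\mathbb Ed}{2\,\mathbb Ed}\le v-\frac{w+1}2 .$$

*Case 3: $w>1$ and $u\ge2$.* Put $d=\max\{u,\lceil w\rceil\}$, so that $d\le u+w-1$. Operate in rounds. In each round, with probability $w/d$ and independently of the past, listen for exactly $d$ arrivals. Then run a sub-cycle if any packet waits.

In steady state, the batch size $n$ of a round (possibly zero) and the backlog $X$ before it satisfy $\mathbb En=\mathbb EX+w$ and $\mathbb EX=\rho\,\mathbb En$. Thus $\mathbb En=v$, and so $r_1'\le\lambda/v$. Also $r_0'=\lambda(1-\rho)/d\le\lambda(1-\rho)/u$. The decision to listen is independent of $X$, so $x_0'=\rho v+(d-1)/2$. This implies (16) and proves the claim.

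**Step 2: the factor three.** Apply the claim with the $\alpha,\beta$ of the given schedule, and put $h=\min\{\psi(\beta),1/2\}$. By (2), (15), (5) and (6),

$$\begin{aligned}L'&\le\rho_1+a\,[\Lambda+\psi(\alpha)+\rho_1\psi(\beta)]+a(1+\rho_2)\psi(\beta)+a\rho h\\&\le\rho_1+a(L-\rho_1)+aL+a\rho h .\end{aligned}$$

Substituting the value of $a$,

$$(1+\rho)(3L-L')\ge(1-\rho+2\rho_2)L-\big[(1+\rho+\rho_1)\rho h-\rho_1^2\big]. \tag{17}$$

We have $(1+\rho+\rho_1)\rho=\rho_1+2\rho_1^2+3\rho_1\rho_2+\rho_2(1+\rho_2)$. Use $h\le1/2$ on the first three terms. On the last, use $(1+\rho_2)h\le L$, which follows from (6). The bracket in (17) is then at most

$$\tfrac12\rho_1+\tfrac32\rho_1\rho_2+\rho_2L. \tag{18}$$

By (5), $L\ge\rho_1+\Lambda\ge\rho_1+\rho^2/[2(1-\rho)]$. Hence $\rho_2L\ge\rho_1\rho_2$ and, since $1-\rho_1>\rho_2$,

$$(1-\rho)L\ge\rho_1-\tfrac12\rho_1^2+\tfrac12\rho_2^2>\tfrac12\rho_1+\tfrac12\rho_1\rho_2 .$$

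So $(1-\rho+2\rho_2)L$ exceeds (18), and $L'<3L$. This proves part 1.

**Step 3: sharpness.** For integers $u,v\ge1$, consider the following ungated schedule.

- The relay listens until $x=u$, and then starts receiving.
- Whenever it holds $v$ packets it forwards all of them, and then resumes receiving.
- It returns to listening when $x=0$ and no forwarding is due or under way.

Each working period is dominated by an M/G/1 busy period started by $u+v$ packets, so its length and its number of packets have finite second moments. With probability bounded away from zero, the arrivals during its first reception bring the number of packets present to a multiple of $v$, and no others follow before these are served. The period then ends with an empty system. Thus the schedule is regenerative, with $L<\infty$.

It has $r_0=\lambda(1-\rho)/u$, $r_1=\lambda/v$, $x_0=(u-1)/2$, $Y=(v-1)/2$ and $y_0\le v-1$. By (1),

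$$L\le\rho_1+\Lambda+\tfrac12\big[u+(2-\rho_1)v\big].$$

Taking $u=\lceil v\sqrt{1-\rho}\,\rceil$ and letting $v\to\infty$ gives

$$\limsup_{s\to0}sD_A(s)\le\tfrac12\big(2-\rho_1+\sqrt{1-\rho}\big)\big(K_1+K_0\sqrt{1-\rho}\big).$$

The right side tends to $K_1/2$ as $\rho_1\to1$.

On the other hand, $k(1+\rho^k)/(1-\rho^k)=k\coth\big(\tfrac k2\ln\tfrac1\rho\big)$ increases with $k$. So (3) gives $C_G\ge(1+\rho+\rho_1)K_1/2$, and this bound tends to $3K_1/2$. This proves part 2. ∎
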